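\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\operatorname{TV}}

\title{One Swap, Three Intervals:\\
A Short Proof of the Sharp Three-State Harm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi and Xiong determined the sharp range of counterfactual harm when a treatment
acts on a binary outcome through at most three intermediate states. Their proof
of the upper endpoint uses max-flow/min-cut, a facet description of Bernoulli
triples with given means, and a check that a proposed optimum satisfies every
facet. We prove the full theorem without these steps. One swap shows that a
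state coupling of minimum trace is optimal. An optimal response comes from
laying three intervals end to end and recording which of them meet a randomly
shifted copy of the integers. This response is a probability law by
construction, so there is no feasibility to verify. The proof takes less than a
page and invokes no outside theorem. We also shorten the attainment argument for
the accompanying sensitivity frontier.
\end{abstract}

\section{Introduction}
The transition probabilities of a patient simulator do not determine how often
a patient would have an adverse outcome under regimen $A$ and avoid it under
regimen $B$. \citet{QiXiong2026} study this harm probability when the regimen
influences an intermediate state and one response mechanism turns that state
into an outcome. Their main result, Theorem~2 there and here, gives the largest
compatible harm in closed form for up to three states.

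For example, let three states be equally likely under both regimens, each with
risk $1/2$. Any two of the three responses can be made to disagree always, but
three bits cannot be pairwise different. Now wrap three consecutive intervals of
length $1/2$ around a circle of length one, and let the $i$th response indicate
whether a uniform point lies in the $i$th interval. The middle response always
differs from both of its neighbors, which is the best possible and gives harm
$1/3$.

Our observation is that the same construction is optimal for all risks and all
state laws, provided the right state goes in the middle. It replaces the
polyhedral part of the original proof. A swap between two cells of the state
coupling replaces the network-flow part.

The three theorems below are due to Qi and Xiong; our contribution is the
simpler proofs of Theorems~\ref{thm:three} and~\ref{thm:frontier}. They are
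given in full in Appendices~\ref{app:three} and~\ref{app:frontier}.
Table~\ref{tab:compare} compares the two proofs of the main theorem step by
step.

\section{Model, notation and the harm interval}\label{sec:model}
Fix probability vectors $\alpha,\beta$ on $[n]=\{1,\dots,n\}$ and risks
$p\in[0,1]^n$. A \emph{mechanism} is a pair $(C,Q)$, where
$C\in\Pi(\alpha,\beta)$ is a coupling of $\alpha$ and $\beta$, and $Q$ is a law
on $\{0,1\}^n$ with mean $p$. The states $(S^A,S^B)\sim C$ and the response
$Z\sim Q$ are independent, and the outcomes are $Y^A=Z_{S^A}$ and $Y^B=Z_{S^B}$.
Harm and its extreme values are
\begin{equation}
 H(C,Q)=\Pr(Y^A=1,\,Y^B=0),\qquad L=\min_{C,Q}H,\qquad U=\max_{C,Q}H.
\end{equation}
Mechanisms form a compact convex set on which $H$ is continuous, so $H$ takes
exactly the values in $[L,U]$. Adding a state of zero mass under both regimens
does not change these values.

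Put $\Delta=(\alpha-\beta)^Tp=\E(Y^A-Y^B)$. Taking expectations in
$2Y^A(1-Y^B)=Y^A-Y^B+|Y^A-Y^B|$ gives
\begin{equation}
 H=\tfrac12\Delta+\tfrac12\Pr(Y^A\ne Y^B).\label{eq:disagree}
\end{equation}

\section{The sharp interval for three states}
\subsection{Thresholds give the lower endpoint}
For completeness we recall the lower endpoint with its original argument, which
is already short. Let $\nu_\alpha$ and $\nu_\beta$ be the laws of $p_{S^A}$ and
$p_{S^B}$, and let $W_1$ denote the least expected absolute difference over
couplings of two laws.

\begin{theorem}[Lower endpoint; Qi and Xiong, Theorem 1]\label{thm:lower}
For all $n$,
\begin{equation}
 L=\min_{C\in\Pi(\alpha,\beta)}\sum_{i,j}C_{ij}(p_i-p_j)_+
  =\tfrac12\Delta+\tfrac12W_1(\nu_\alpha,\nu_\beta).\label{eq:lower}
\end{equation}
\end{theorem}
Every $Q$ satisfies $\E[Z_i(1-Z_j)]\ge(p_i-p_j)_+$. Equality holds for all $i,j$
when $Z_i=\one\{V<p_i\}$ with $V$ uniform on $[0,1)$, which proves the first
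formula. The second follows from $2x_+=x+|x|$, because any coupling of
$\nu_\alpha$ and $\nu_\beta$ lifts to $\Pi(\alpha,\beta)$ by drawing each state
conditionally on its risk.

\subsection{One swap and three intervals give the upper endpoint}
Identify a response $Z$ with the set $T=\{i:Z_i=1\}$. With $w=(\alpha+\beta)/2$
and $b(T)=\min\{w(T),1-w(T)\}$, the \emph{cut envelope} is
\begin{equation}
 U_{\rm cut}=\tfrac12\Delta+\max_Q\sum_{T\subseteq[n]}Q(T)\,b(T).
\end{equation}

\begin{theorem}[Upper endpoint; Qi and Xiong, Theorem 2]\label{thm:three}
If $n\le3$, then $U=U_{\rm cut}$. If $n=3$, write $b_i=b(\{i\})$ and, for
$\{i,j,k\}=\{1,2,3\}$,
\[
 e_{ij}=\tfrac12(b_i+b_j-b_k),\qquad
 u_{ij}=\min(p_i+p_j,\,2-p_i-p_j),\qquad
 D=(u_{12}+u_{13}+u_{23}-2)_+.
\]
Then
\begin{equation}
 U=\tfrac12\Delta+\sum_{i<j}e_{ij}u_{ij}-D\min_{i<j}e_{ij}.\label{eq:three}
\end{equation}
\end{theorem}
By Section~\ref{sec:model}, the formula also covers $n<3$ after padding, and
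every value between \eqref{eq:lower} and \eqref{eq:three} is attained.

\paragraph{Why one swap settles the first stage.}
Take a coupling of minimum trace. It cannot have mass both at $(i,i)$ and
outside row and column $i$, since swapping partners would lower the trace. It
therefore separates the two regimens across each singleton $\{i\}$ as often as
the marginals allow. Three states have no other nontrivial cuts.

\paragraph{Why three intervals settle the second stage.}
Lay intervals of lengths $p_1,p_2,p_3$ end to end, and let $Z_i$ count the
points of a randomly shifted integer lattice in the $i$th one. Consecutive
intervals join into a single interval, so each of $Z_1+Z_2$, $Z_2+Z_3$ and
$Z_1+Z_2+Z_3$ equals its mean rounded up or down. This maximizes three
quantities at once: disagreement on the pair $12$, disagreement on the pair
$23$, and total disagreement. When $e_{13}$ is the smallest weight, the
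objective is a nonnegative combination of these three.
Appendix~\ref{app:three} writes out both steps.

\paragraph{Why three states is the limit.}
Let $\alpha=(\frac12,\frac12,0,0)$, $\beta=(0,0,\frac12,\frac12)$ and
$p=(1,0,\frac12,\frac12)$. Harm occurs exactly when $S^A=1$ and $Z_{S^B}=0$, so
$H=1/4$ for every mechanism. However, $\Delta=0$, and the uniform law on the
sets $\{1,3\}$ and $\{1,4\}$ gives $U_{\rm cut}=1/2$. The four-state example of
Qi and Xiong, certified by vertex enumeration, shows more: there the pairwise
relaxation fails to be sharp as well.

\section{Allowing dependence and response mismatch}
Give each regimen its own response, so that $Y^A=Z^A_{S^A}$ and
$Y^B=Z^B_{S^B}$. Let $J$ be the joint law of states and responses, with
marginals $C$ for $(S^A,S^B)$ and $Q$ for $(Z^A,Z^B)$. For budgets
$\rho,\delta\ge0$, require
\begin{equation}
 \TV(J,C\otimes Q)\le\rho,\qquad
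 \Pr(Z_i^A\ne Z_i^B)\le\delta\quad\text{for all }i,\label{eq:budgets}
\end{equation}
where $\TV$ is the largest difference between the two probabilities of an event.

\begin{theorem}[Symmetric frontier; Qi and Xiong, Theorem 5]\label{thm:frontier}
Let $S^A$ and $S^B$ be uniform on three states, and let all of
$Z_i^A,Z_i^B,Y^A,Y^B$ have mean $1/2$. Under \eqref{eq:budgets}, the set of
attainable harms is
\begin{equation}
 \Bigl[0,\ \min\bigl\{\tfrac12,\ \tfrac13+\tfrac12(\rho+\delta)\bigr\}\Bigr].
 \label{eq:frontier}
\end{equation}
The set is the same if $(S^A,Y^A)$ and $(S^B,Y^B)$ must each be uniform on their
six values.
\end{theorem}

\paragraph{Proof idea.}
The upper bound follows from Theorem~\ref{thm:three} and a union bound. For
attainment, we build a model in which $Y^A=Y^B$ occurs on a single cell of a
$3\times2$ table. Spending either budget removes the same amount of mass from
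that cell. An independent rotation and a fair bit keep all the required
marginals in place (Appendix~\ref{app:frontier}).

\section{Related work}
The only earlier proof of Theorem~\ref{thm:three} known to us is in Appendix~C
of \citet{QiXiong2026}. From it we keep identity~\eqref{eq:disagree}, the cut
envelope, the idea of a coupling with smallest diagonal, and the upper bound
from the fact that at most two of three pairs disagree. Our swap is the standard
exchange move for transportation tables, which they use for a different result,
their Proposition~3. That proposition also makes one response disagree maximally
with all others, and their Appendix~E rotates circular binary patterns when
states are uniform and risks are equal. For Theorem~\ref{thm:frontier}, the
upper-bound argument, the cyclic coupling and the plan of moving mass off
agreeing cells are theirs. Our parametrization reduces that plan to one flipped
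entry and one transfer of mass.

The shifted lattice is the systematic sampling scheme of \citet{Madow1949}, and
its rounding property is classical. We add only the observation that, in the
right order, it solves the weighted three-state problem. The two-variable bound
that we use is Fr\'echet's. \citet{ChagantyJoe2006} characterize the feasible
correlations of three Bernoulli variables; this is the kind of description our
proof avoids. \citet{Cossette2025} study Bernoulli vectors with minimally
dispersed sums as a form of extremal negative dependence. For equal risks in
$(1/3,1/2]$, our response law is one of the extreme points listed by
\citet{FontanaSemeraro2025}.

For binary mediators, \citet{Dawid2024} obtain sharp causation bounds along
chains, and \citet{Demuru2026} allow general outcomes. \citet{HaughSingal2023}
optimize over compatible mechanisms in dynamic models. None of these results is
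needed below.

\section{Scope and limitations}
\begin{table}[h]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:three}.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{.21\linewidth}p{.41\linewidth}p{.28\linewidth}}
\toprule
Task & Qi and Xiong, Appendix C & Appendix~\ref{app:three} below\\
\midrule
Optimal coupling & Max-flow/min-cut, with a separate case for a dominant state.
 & One swap.\\
Weights $e_{ij}$ & Two-case check that they are nonnegative.
 & Read off from the coupling.\\
Feasible responses & Eight cell probabilities; four lower bounds on the triple
 intersection compared with four upper bounds. & Not needed.\\
Optimal response & Triangle inequalities for $u$; proof that an edge can absorb
 $D$; feasibility of the reduced vector. & Three consecutive intervals.\\
\bottomrule
\end{tabular}
\end{table}

Zero masses, ties and risks equal to $0$ or $1$ need no separate treatment. Both
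steps are specific to three states, and we claim no formula for four or more.
The finite-sample and simulator results of Qi and Xiong are not revisited. A
shorter proof leaves the causal assumptions unchanged, and the bounds apply to a
simulator only when those assumptions hold.

\clearpage
\appendix
\section{Complete proof of the three-state theorem}\label{app:three}
Call two $\{0,1\}$-valued random variables $X,X'$ \emph{opposed} if $X+X'\le1$
almost surely or $X+X'\ge1$ almost surely. For any binary $X,X'$ with
$\sigma=\E(X+X')$,
\begin{equation}
 \Pr(X\ne X')=\E\min(X+X',\,2-X-X')\le\min(\sigma,\,2-\sigma),\label{eq:bits}
\end{equation}
and equality holds if they are opposed.

\paragraph{Step 1: one swap.}
Say that $T\subseteq[n]$ is \emph{crossed} if it contains exactly one of $S^A$
and $S^B$. By \eqref{eq:bits} with $\sigma=2w(T)$, this has probability at most
$2b(T)$. Conditioning on $Z$ in \eqref{eq:disagree} gives
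\begin{equation}
 H(C,Q)\le\tfrac12\Delta+\sum_TQ(T)\,b(T).\label{eq:envelope}
\end{equation}
Let $C^*$ minimize the trace on the compact set $\Pi(\alpha,\beta)$. Under
$C^*$, the indicators of $S^A=i$ and $S^B=i$ are opposed for every $i$.
Otherwise $C^*_{ii}>0$ and $C^*_{jk}>0$ for some $j,k\ne i$, possibly with
$j=k$. Moving a small mass from $(i,i)$ to $(i,k)$, and the same mass from
$(j,k)$ to $(j,i)$, would then keep both marginals and lower the trace.

So each singleton is crossed with probability exactly $2b(\{i\})$. For $n\le3$,
every set other than $\emptyset$ and $[n]$ is a singleton or the complement of
one. Hence \eqref{eq:envelope} is an equality at $C^*$ for every $Q$, and
\[
 U=U_{\rm cut}=\max_QH(C^*,Q).
\]

Now let $n=3$ and $x_{ij}=(C^*_{ij}+C^*_{ji})/2$. The singleton equalities read
$x_{ij}+x_{ik}=b_i$, so $x_{ij}=e_{ij}$. In particular $e_{ij}\ge0$, and
\eqref{eq:disagree} becomes
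\begin{equation}
 H(C^*,Q)=\tfrac12\Delta+\sum_{i<j}e_{ij}d_{ij},\qquad
 d_{ij}=\Pr(Z_i\ne Z_j).\label{eq:edges}
\end{equation}

\paragraph{Step 2: three intervals.}
Label the states so that $e_{13}$ is the smallest weight. Then
\begin{equation}
 \sum_{i<j}e_{ij}d_{ij}
 =(e_{12}-e_{13})\,d_{12}+(e_{23}-e_{13})\,d_{23}+e_{13}\sum_{i<j}d_{ij}
 \label{eq:split}
\end{equation}
has nonnegative coefficients. We have $d_{ij}\le u_{ij}$ by \eqref{eq:bits}, and
three bits disagree on exactly two pairs unless they are all equal. Thus every
$Q$ satisfies
\begin{equation}
 d_{12}\le u_{12},\qquad d_{23}\le u_{23},\qquad
 \sum_{i<j}d_{ij}\le\min\Bigl(\sum_{i<j}u_{ij},\,2\Bigr)=\sum_{i<j}u_{ij}-D.
 \label{eq:threebounds}
\end{equation}

One response attains all three bounds. Let $V$ be uniform on $[0,1)$, put
$s_0=0$ and $s_i=p_1+\dots+p_i$, and define
\[
 Z_i=\#\bigl((V+\Z)\cap[s_{i-1},s_i)\bigr).
\]
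A half-open interval of length $\ell$ contains $\lfloor\ell\rfloor$ or
$\lceil\ell\rceil$ points of $V+\Z$, and $\ell$ points on average. So $Z_i$ is
binary with mean $p_i$. The sum $Z_1+Z_2$ counts the points in a single
interval, so it is always at most $1$ or always at least $1$. By
\eqref{eq:bits}, $d_{12}=u_{12}$, and likewise $d_{23}=u_{23}$. Finally,
$N=Z_1+Z_2+Z_3$ counts the points in $[0,s_3)$.
\begin{itemize}
\item If $s_3\le1$ or $s_3\ge2$, then $N\le1$ always or $N\ge2$ always. So
 $Z_1,Z_3$ are opposed too, and $\sum d_{ij}=\sum u_{ij}$.
\item If $1<s_3<2$, then $N\in\{1,2\}$. So the bits are never all equal, and
 $\sum d_{ij}=2$.
\end{itemize}
In either case the third bound is attained. Substituting \eqref{eq:threebounds}
into \eqref{eq:split}, the maximum of $\sum e_{ij}d_{ij}$ is
$\sum e_{ij}u_{ij}-e_{13}D$. With \eqref{eq:edges}, this proves
\eqref{eq:three}.\hfill$\square$

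\section{Complete proof of the symmetric frontier}\label{app:frontier}
For uniform states and risks $1/2$ we have $e_{ij}=1/6$, $u_{ij}=1$ and $D=1$.
By Theorems~\ref{thm:lower} and~\ref{thm:three}, the mechanisms of
Section~\ref{sec:model} attain exactly the harms in $[0,1/3]$. They spend
neither budget, and independence makes both state--outcome tables uniform.

\paragraph{Upper bound.}
The two outcomes have equal means, so $2H=\Pr_J(Y^A\ne Y^B)\le1$. Passing to the
product law and using a union bound,
\[
 2H\le\rho+\Pr\nolimits_{C\otimes Q}(Z^A_{S^A}\ne Z^A_{S^B})
          +\Pr\nolimits_{C\otimes Q}(Z^A_{S^B}\ne Z^B_{S^B})
   \le\rho+\tfrac23+\delta.
\]
Here the first probability is twice the harm of a mechanism with the single
response $Z^A$. The second is at most $\delta$ because $S^B$ is independent of
the responses under $C\otimes Q$.

\paragraph{Attainment.}
Any value $h\ge1/3$ in \eqref{eq:frontier} can be written as
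$h=1/3+(\rho'+\delta')/2$ with $0\le\rho'\le\rho$, $0\le\delta'\le\delta$ and
$\rho'+\delta'\le1/3$. Index the states modulo $3$. Take independent variables
$K,R,G,F$, where $K$ and $R$ are uniform modulo $3$, $G$ is a fair bit, and $F$
is a bit of mean $3\delta'$. Set
\[
 (S^A,S^B)=(K+R,\,K+R+1),\qquad
 (Z^A_K,Z^A_{K+1},Z^A_{K+2})=(G,\,G,\,1-G).
\]
Let $Z^B$ equal $Z^A$, except that entry $K+1$ is flipped when $F=1$. Since $R$
is uniform and independent of $(K,G,F)$, the states are independent of the
responses. Call this joint law $C\otimes Q$.

For $R=1$ the outcomes $(Y^A,Y^B)$ are $(G,1-G)$, and for $R=2$ they are
$(1-G,G)$. For $R=0$ they agree exactly when $F=0$. So agreement is the single
cell $(R,F)=(0,0)$, of mass $1/3-\delta'\ge\rho'$. Move mass $\rho'$ from this
cell to $(R,F)=(1,0)$, keeping $K$, $G$ and the pair $(R,F)$ independent. Let
$J$ be the resulting law of states and responses.

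The move preserves $C$, because $K$ is uniform and independent of $R$. It
preserves $Q$, because the law of $(K,G,F)$ is unchanged. Hence
$\TV(J,C\otimes Q)\le\rho'$. The mismatch at state $i$ has probability
$\Pr(K+1=i,\,F=1)=\delta'$. Given $(K,R,F)$, every response entry and both
outcomes are fair bits, which gives the required means and uniform tables.
Finally, $2H=1-(1/3-\delta'-\rho')=2h$.\hfill$\square$

\end{document}
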